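# Sharp Message Bounds for Minimax Regret in Federated Multi-armed Bandits on a Fixed Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many messages $N$ agents with heterogeneous rewards need in a $K$-armed federated bandit problem. The network is a fixed connected undirected graph, and a broadcast of any size to one's neighbors costs one unit. Zhang et al. obtained worst-case individual regret $O(\sqrt{KT\log T/N})$ in this model, but gave no lower bound on communication. Let $L=\log_2\log T$ and assume $\log K\le(\log T)^{o(1)}$. We prove that the least worst-case expected cost of this regret is asymptotic to $(N-1)L$ if $K\ll L$, to $(N-1+\kappa)L$ if $\log K\ll L\ll K$, and to $(N-1+\gamma)L$ if $\log K\gg L$. Here $\kappa$ counts certain cut vertices and $\gamma$ is the connected domination number. We also find the exact minimax regret exponent under every constant message budget, when $K$ is a sufficiently large constant. The lower bounds cover all protocols, including event-triggered ones that convey information through silence.

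## 1 INTRODUCTION

In a federated multi-armed bandit (FMAB) problem, each agent samples its own reward distributions, and an arm is judged by its mean over all agents [Shi and Shen, 2021, Zhu et al., 2021]. No agent can find the best arm alone. In a wireless sensor network, where every transmission uses energy, it is natural to ask how many transmissions learning requires.

Zhang et al. [2025a] charge one unit each time an agent transmits to its neighbors. Their algorithm `DRRB-bandit` has instance-independent individual regret $O(\sqrt{KT\log T/N})$ (their Corollary 2). On a fixed graph, its cost is $O(K\Delta_{\min}^{-2}\log T)$, where $\Delta_{\min}$ is the smallest gap (their Theorem 2). We ask how far the cost can be reduced while this regret bound is kept.

There are two obstacles to an exact answer. First, silence is free and informative: an agent that hears nothing may infer that no arm has been eliminated. Second, agents need not explore at the same time, so one message can both report data and pass on a decision. Both devices save messages, and counting synchronized rounds captures neither.

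Table 1: Cost of near-optimal instance-independent regret. The last three rows are matching upper and lower bounds for a fixed graph, with $L=\log_2\log T$ and $\log K\le(\log T)^{o(1)}$.

| Result | Setting | Communication cost |
|---|---|---|
| Wang et al. [2020] | homogeneous, with a server | $O(N\log(NK))$ and $\Omega(N)$ |
| `DRRB-bandit` | heterogeneous | $O(K\Delta_{\min}^{-2}\log T)$ |
| This work | heterogeneous, $K\ll L$ | $(N-1+o(1))L$ |
| This work | heterogeneous, $\log K\ll L\ll K$ | $(N-1+\kappa+o(1))L$ |
| This work | heterogeneous, $\log K\gg L$ | $(N-1+\gamma+o(1))L$ |

**Related works.** For homogeneous rewards, Wang et al. [2020] achieve near-optimal regret with communication independent of $T$, and Karpov and Zhang [2024a] prove trade-offs between regret and synchronized rounds.

For heterogeneous rewards, Réda et al. [2022] and Liu et al. [2025] prove regret lower bounds that involve no message budget. Zhang et al. [2025b] reduce rounds and bits through buffering and quantization. Karpov and Zhang [2024b] bound the number of rounds in best arm identification. To our knowledge, none of these works gives a lower bound on broadcasts that grows with $T$ for unrestricted FMAB protocols.

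The exponents $1/(2-2^{-m})$, the associated time grid and the order $\log\log T$ come from batched bandits [Perchet et al., 2016, Gao et al., 2019]. Their lower bounds do not apply here, because our agents see their own rewards at once and decide separately when to speak.

We borrow several other ideas: message chains and their timed variants [Lamport, 1978, Ben-Zvi and Moses, 2014], fooling sets [Kushilevitz and Nisan, 1997], the counting argument for one-way gossip [Harary and Schwenk, 1974], $st$-numberings [Lempel et al., 1967], and randomized marking [Fiat et al., 1991]. Broadcasting through a connected dominating set is standard.

**Contributions.** We give two schedules for $m$ stages of arm elimination, and three lower bounds. Together they determine the optimal number of broadcasts per stage on a fixed graph as $m$ grows. This number is $N-1$ if $K\ll m$, it is $N-1+\kappa$ if $\log K\ll m\ll K$, and it is $N-1+\gamma$ if $\log K\gg m$. In particular, heterogeneity rules out near-optimal regret at a cost independent of the horizon.

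Section 2 defines the model and Section 3 gives the schedules. Section 4 states the results, and Section 5 evaluates them on common networks. Full proofs are in the appendices.

## 2 PROBLEM DESCRIPTION

There are $N\ge2$ agents on a connected undirected graph $\mathcal G$, $K\ge2$ arms, and a horizon $T\ge K$. The agents know these data and share a clock and a random seed.

In slot $t$, agent $j$ pulls an arm $A_j(t)$ and observes an independent reward in $[0,1]$ with mean $\mu_{A_j(t),j}$. It may then broadcast one message of any size, which its neighbors receive at the start of slot $t+1$. The global mean of arm $i$ is $\mu_i=\frac1N\sum_j\mu_{i,j}$, and its gap is $\Delta_i=\max_{i'}\mu_{i'}-\mu_i$.

**Individual regret:** For an algorithm $\mathcal A$, let
$$R(\mathcal A)=\sup_{\text{instances}}\ \max_j\ \mathbb E\sum_{t=1}^T\Delta_{A_j(t)}.$$

**Communication cost:** Let $C(\mathcal A)$ be the supremum over instances of the expected total number of broadcasts.

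These are the worst cases of equations (2) and (3) of Zhang et al. [2025a]. Our lower bounds use only Bernoulli instances. Regret and cost are continuous in the Bernoulli means, so it does not matter whether ties for the best arm are allowed.

**Graph parameters:** Let $\gamma$ be the least size of a connected set of vertices that contains or is adjacent to every vertex.

Given vertices $s,s'$, call $c$ a *detour vertex* if some component of $\mathcal G-c$ contains neither $s$ nor $s'$. We allow $c\in\{s,s'\}$. Let $\kappa$ be the least number of detour vertices over all pairs $s,s'$.

The minimum is attained with $s\ne s'$, in which case every detour vertex is a cut vertex. Every cut vertex lies in every connected dominating set, so $0\le\kappa\le\gamma\le N-1$.

## 3 ALGORITHM

Both schedules implement batched successive elimination.

> **Algorithm 1.** Input: sample sizes $n_1,\dots,n_m$. Let $\mathcal S_1$ contain all arms, and put $U_\ell=\sqrt{\log(2KT^2)/(2Nn_\ell)}$.
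>
> For $\ell=1,\dots,m$:
> 1. Every agent pulls every arm of $\mathcal S_\ell$ exactly $n_\ell$ times.
> 2. A leader collects these samples and computes each arm's average $\hat\mu_i$.
> 3. The leader sets $\mathcal S_{\ell+1}=\{i\in\mathcal S_\ell:\hat\mu_i\ge\max_{i'\in\mathcal S_\ell}\hat\mu_{i'}-2U_\ell\}$.
>
> After stage $m$, every agent plays an arm of $\mathcal S_{m+1}$.

In all other slots of stage $\ell$, an agent plays an arm of $\mathcal S_\ell$ and discards the reward. The run is cut off at time $T$.

### 3.1 FIXED LEADER

Choose the leader in a minimum connected dominating set, and root a spanning tree there. All agents sample simultaneously. Each non-leader then broadcasts all the data it has, with children going before parents.

The next $\gamma$ slots are reserved for an announcement. If $\mathcal S_{\ell+1}\ne\mathcal S_\ell$, the dominating set relays the new set with $\gamma$ broadcasts. Otherwise nobody speaks, and everyone infers that the set is unchanged.

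### 3.2 MOVING LEADER

A *sweep* is a sequence of vertices, containing each vertex at least once, with two properties. Every entry except the first is adjacent to an earlier entry. Every entry except the last is adjacent to a later entry. Lemma 2 gives a sweep with at most $N+\kappa$ entries.

In stage $\ell$, the first entry knows $\mathcal S_\ell$, and the entries take turns on a fixed timetable. An agent has $Kn_\ell$ slots for sampling at its first turn. At every turn except the last, it broadcasts $\mathcal S_\ell$ and all the data it has. The first property delivers $\mathcal S_\ell$ to everyone in time, and the second delivers all data to the last entry. That agent is the leader. It starts the next stage along the reversed sweep.

Agents that are waiting for their turn also need an arm of $\mathcal S_\ell$. Use the seed to order the arms uniformly at random, and let the *default arm* be the first remaining candidate. Only when this arm is eliminated does the leader announce the new default. The announcement takes at most $\gamma+1$ broadcasts, in reserved slots at the end of the stage.

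## 4 REGRET AND COMMUNICATION ANALYSIS

We first state a lemma that limits what silence can convey.

A *chain* is a sequence of broadcasts in strictly increasing slots, with consecutive senders adjacent. It *reaches $v$ by slot $t$* if its last broadcast is made by a neighbor of $v$ before slot $t$.

Fix a time $t_*$ and a vector $\mathbf q$ of nonnegative integers. The *$\mathbf q$-censored run* uses the same randomness as the original run, but delivers only the first $q_j$ broadcasts that agent $j$ makes after $t_*$.

**Lemma 1.** *Fix a run, an agent $v$ and a slot $t>t_*$. Let $q_j$ count the broadcasts of $j$ after $t_*$ that start a chain reaching $v$ by slot $t$. These are the first $q_j$ broadcasts of $j$ after $t_*$. In the $\mathbf q$-censored run, $v$ acts as in the original run through slot $t$, and each $j$ does so through its $q_j$-th broadcast after $t_*$.*

Thus agents outside these chains can influence $v$ after $t_*$ only through $N$ integers, whatever their timing.

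Below, $\rho_m=1/(2-2^{-m})$. So $\rho_0=1$, $\rho_1=2/3$, $\rho_2=4/7$, and $\rho_m\to1/2$.

### 4.1 UPPER BOUNDS

**Theorem 1.** *For every $m\ge1$ and suitable sample sizes, both schedules have*
$$R(\mathcal A)=O\big(NmK\,(T/K)^{\rho_m}\sqrt{\log T}\big).$$
*Their costs are bounded as follows.*

*(i) Fixed leader:* $\ C(\mathcal A)\le m(N-1)+\gamma\min\{m,K-1\}$.

*(ii) Moving leader:* $\ C(\mathcal A)\le m(N-1+\kappa)+(\gamma+1)\log K$.

### 4.2 LOWER BOUNDS

The main theorem says that an algorithm that beats the regret of $m-1$ stages by a sufficient factor must pay for about $m$ stages.

**Theorem 2.** *For every $N\ge2$ and $\eta\in(0,1)$ there is a constant $\Lambda$ with the following property. Let $m\ge1$ satisfy $2^m\le\log_4T$, and let $\mathcal A$ be any algorithm with*
$$R(\mathcal A)\le\frac{T^{\rho_{m-1}}}{\Lambda m}.$$

*(i) For every $K\ge2$,* $\ C(\mathcal A)\ge(1-\eta)\,m\,(N-1)$.

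*(ii) If $K\ge\Lambda m$,* $\ C(\mathcal A)\ge\big((1-\eta)m-2\big)(N-1+\kappa)$.

*(iii) If $K\ge\Lambda^m$,* $\ C(\mathcal A)\ge(1-\eta)\,m\,(N-1+\gamma)$.

*Proof Sketch of Theorem 2.* We hide information in the local means at $m$ scales. In (i), two arms are globally tied but have random local offsets, and two silent agents cannot check that their offsets cancel. In (ii), a few arms become bad at each scale. An agent must usually hear from everyone before sampling an arm at the next scale, which forces an extra broadcast at each detour vertex. In (iii), each agent holds one digit of the best arm's name at each scale, and everyone must learn every digit. The full proof is in Appendices C.3–C.5.

**Corollary 1 (Regret exponent under a message budget).** *Fix $\mathcal G$ and $M\ge0$, and let $m=\lfloor M/(N-1+\gamma)\rfloor$. For every sufficiently large fixed $K$, as $T\to\infty$,*
$$\Omega(T^{\rho_m})\le\inf_{\mathcal A:\,C(\mathcal A)\le M}R(\mathcal A)\le O\big(T^{\rho_m}\sqrt{\log T}\big).$$

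**Corollary 2 (Cost of near-optimal regret).** *Fix $\mathcal G$ and a constant $A\ge A_0$, where $A_0$ is absolute. Let $C^\star$ be the infimum of $C(\mathcal A)$ subject to $R(\mathcal A)\le A\sqrt{KT\log T/N}$. Put $L=\log_2\log T$, and let $T\to\infty$ with $\log K\le(\log T)^{o(1)}$. Then*
$$\frac{C^\star}{L}\longrightarrow\begin{cases}N-1&\text{if }K=o(L),\\ N-1+\kappa&\text{if }K=\omega(L)\text{ and }\log K=o(L),\\ N-1+\gamma&\text{if }\log K=\omega(L).\end{cases}$$

**Remark 1.** In the transition ranges $K=\Theta(L)$ and $\log K=\Theta(L)$, the same proof determines $C^\star$ within a factor $2+o(1)$, since $\gamma\le N-1$.

**Remark 2.** The constant $\Lambda$ grows quickly with $N$, which is why the corollaries fix the graph. Our algorithms target instance-independent regret. We do not claim that they also keep the logarithmic gap-dependent bound of `DRRB-bandit`.

## 5 EXAMPLES

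Table 2: The limits in Corollary 2.

| Network | $N-1$ | $N-1+\kappa$ | $N-1+\gamma$ |
|---|---|---|---|
| Complete graph | $N-1$ | $N-1$ | $N$ |
| Star, $N\ge4$ | $N-1$ | $N$ | $N$ |
| Cycle or path, $N\ge3$ | $N-1$ | $N-1$ | $2N-3$ |
| Three paths of $a$ edges joined at one end | $3a$ | $4a$ | $6a-2$ |

The last row shows that all three limits can differ.

For Corollary 1, take eight agents, a large fixed $K$ and a budget of 24 broadcasts. The optimal regret exponent is $8/15$ on the star and $2/3$ on the cycle. With a budget of 12, regret on the cycle is linear.

## 6 CONCLUSION

On a fixed network, and for $\log K\le(\log T)^{o(1)}$, near-optimal worst-case regret costs order $N\log\log T$ broadcasts. We found the leading constant outside two transition ranges. The constants inside those ranges, for growing networks, and for polynomially many arms remain open.

## A APPENDIX / FACTS ABOUT GRAPHS

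**Lemma 2.** *There is a sweep with at most $N+\kappa$ entries.*

*Proof.* Start with a simple path between distinct vertices $s,s'$ attaining $\kappa$. While vertices are missing from the sequence, take a component $\mathcal P$ of the graph they induce.

Suppose $\mathcal P$ is adjacent to entries at two different positions. Take a simple path in $\mathcal P$ from a neighbor of the earlier entry to a neighbor of the later one, and insert it just after the earlier entry.

Otherwise $\mathcal P$ is adjacent to a single vertex $c$, which occurs once. Then $\mathcal P$ is a component of $\mathcal G-c$ avoiding $s,s'$, so $c$ is a detour vertex. Replace $c$ by $c,y,c$, where $y\in\mathcal P$ is a neighbor of $c$.

Both operations preserve the two adjacency properties. Only detour vertices are duplicated, each at most once. ∎

**Lemma 3.** *Suppose a time interval contains, for all $u\ne v$, a chain that starts at $u$ and reaches $v$. Then it contains at least $N-1+\gamma$ broadcasts.*

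*Proof.* Every agent broadcasts in the interval. Let $u$ be an agent whose first broadcast there is latest. The first broadcasts of the other $N-1$ agents belong to no chain starting at $u$ in the interval. The senders in those chains form a connected dominating set, which gives $\gamma$ further broadcasts. ∎

In the next lemma, a broadcast carries every token that its sender holds, including one created in the same slot.

**Lemma 4.** *Suppose each agent $j$ creates an old token, and then creates a new token in a slot $a_j$ in which it holds all $N$ old tokens. Let $\sigma$ be the first slot in which some agent holds all old tokens. Define $\sigma'$ likewise for new tokens, and assume it is finite. Then $[\sigma,\sigma')$ contains at least $N-1+\kappa$ broadcasts.*

*Proof.* We have $\sigma\le a_j\le\sigma'$ for all $j$. Let $s'$ hold all new tokens in slot $\sigma'$. Every $j\ne s'$ broadcasts in $[a_j,\sigma')$, which accounts for $N-1$ broadcasts.

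Let $r$ hold all old tokens in slot $\sigma$. Let $o$ be the creator of an old token that $r$ first holds in that slot. Put $s=o$ if $r$ lies on every path from $o$ to $s'$, and $s=r$ otherwise. Let $c$ be a detour vertex for $s,s'$, and let $\mathcal P$ be a component of $\mathcal G-c$ avoiding both. We claim that
$$r\notin\mathcal P,\qquad\text{and}\qquad o\notin\mathcal P\ \text{ if }c=r.\tag{1}$$
In the first case, $o=s\notin\mathcal P$. Also $r$ lies on a simple path from $s$ to $s'$, so deleting any $c\ne r$ leaves it connected to one of them. In the second case, $r=s\notin\mathcal P$, and $o$ lies in the same component of $\mathcal G-r$ as $s'$. This proves (1).

Fix $y\in\mathcal P$, and suppose that $c$ does not broadcast in $[\sigma,a_y)$. Old tokens created outside $\mathcal P$ reach $y$ through $c$, so $c$ held all of them before slot $\sigma$. If $c=r$, this includes the token of $o$, which contradicts the choice of $o$. If $c\ne r$, the old tokens created in $\mathcal P$ reached $r$ through $c$. Then $c$ held all old tokens before slot $\sigma$, again a contradiction.

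So $c$ broadcasts in $[\sigma,a_y)$. If $c=s'$, this broadcast has not yet been counted. If $c\ne s'$, then $c$ broadcasts a second time in $(a_y,\sigma')$, to pass the new token of $y$ toward $s'$. Each of the at least $\kappa$ detour vertices therefore adds one broadcast. ∎

## B APPENDIX / PRELIMINARIES FOR THE LOWER BOUNDS

Write $[h]=\{1,\dots,h\}$. Under the hypotheses of Theorem 2, put
$$b=T^{\rho_{m-1}},\qquad \theta=(\Lambda m)^{-1/2},\qquad t_0=0,\qquad t_\ell=b^{2-2^{1-\ell}},\qquad \epsilon_\ell=\frac{\theta b}{t_\ell}\quad(\ell\in[m]).$$
Then $t_m=T$, $\epsilon_1=\theta$, and $R(\mathcal A)\le\theta^2b$. Since $b^{2^{1-m}}\ge T^{2^{-m}}\ge4$, we have
$$t_\ell\ge\max\{4,4t_{\ell-1}\},\qquad \sum_\ell\epsilon_\ell\le2\theta,\qquad \epsilon_\ell\sqrt{t_{\ell-1}}\le\theta,\qquad R(\mathcal A)\le\theta\,\epsilon_\ell t_\ell.\tag{2}$$
The *window* $I_\ell$ is the set of slots in $(t_{\ell-1},t_\ell]$. It has at least $t_\ell/2$ elements.

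We choose $\Lambda$ last, so $\theta\sqrt m$ can be made smaller than any given constant depending on $N$ and $\eta$. In particular, every perturbed mean below lies in $[1/4,3/4]$. Arms not used in a construction have all local means zero.

Rewards are generated from independent uniform variables $\xi_{i,j,n}$. The $n$-th pull of arm $i$ by agent $j$ returns 1 when $\xi_{i,j,n}$ is at most the mean in force. We also use auxiliary *hybrid* environments, in which this mean depends on the slot or on $n$. The regret hypothesis is applied only to ordinary instances.

**Lemma 5.** *Suppose two environments differ on at most $n$ pulls of any run. On those pulls, suppose the means lie in $[1/4,3/4]$ and differ by at most $\epsilon$. Then the laws of the runs are within total variation distance $2\epsilon\sqrt n$.*

*Proof.* Each such pull contributes at most $16\epsilon^2/3$ to the relative entropy. Apply the chain rule and Pinsker's inequality. ∎

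**Lemma 6.** *Suppose every arm outside a set $\mathcal S$ has gap at least $\epsilon_\ell/N$. Then a given agent plays in $\mathcal S$ in more than half of $I_\ell$, except with probability $4N\theta$.*

*Proof.* Otherwise its gaps sum to at least $\epsilon_\ell t_\ell/(4N)$. Apply Markov's inequality and (2). ∎

## C APPENDIX / PROOFS

### C.1 PROOF OF LEMMA 1

The first broadcast of a chain can be replaced by any earlier broadcast of the same agent. This proves the first assertion.

Put $d_v=t$. For $j\ne v$, let $d_j<t$ be the slot of its $q_j$-th broadcast after $t_*$, or $\lfloor t_*\rfloor$ if $q_j=0$. A broadcast by a neighbor of $j$ in $(t_*,d_j)$ starts a chain reaching $v$ by slot $t$, so it is counted in $\mathbf q$.

We show by induction on $\tau$ that each $j$ with $\tau\le d_j$ acts identically in both runs through slot $\tau$. It suffices to compare what $j$ receives from a neighbor $j'$ for slot $\tau-1>t_*$.

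If $\tau-1\le d_{j'}$, then $j'$ acts identically in that slot. Any broadcast it makes there is counted, and hence delivered.

If $\tau-1>d_{j'}$, then $j'\ne v$, and $j'$ has used its quota in the censored run. It is silent in the original run, because a broadcast there would be counted. In both runs $j$ receives nothing from it. ∎

### C.2 PROOF OF THEOREM 1

**Step 1: Regret.** At most $T$ stages are completed. By Hoeffding's inequality and a union bound, all estimates satisfy $|\hat\mu_i-\mu_i|\le U_\ell$ with probability at least $1-1/T$. On this event an optimal arm always survives. Arms in $\mathcal S_\ell$ then have gap at most $g_\ell$, where $g_1=1$ and $g_{\ell+1}=4U_\ell$.

Stage $\ell$ lasts at most $\beta_\ell Kn_\ell+3N$ slots, where $\beta_\ell=1$ with a fixed leader and $\beta_\ell=N$ with a moving leader. Hence
$$R(\mathcal A)\le1+3Nm+\sum_{\ell=1}^m\beta_\ell Kn_\ell\,g_\ell+Tg_{m+1}.\tag{3}$$
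For $a\ge1$, take $n_\ell=\lceil a^{2-2^{1-\ell}}\rceil$. Then $n_1\le2a$ and $n_\ell\le2a\sqrt{n_{\ell-1}}$. The sum in (3) is therefore
$$O\big(NKa+mNKa\sqrt{(\log T)/N}\big).\tag{4}$$
With $a=(T/K)^{\rho_m}$ we also have $T/\sqrt{n_m}\le Ka$. This gives the regret bound.

**Step 2: Cost.** A fixed leader uses $N-1$ broadcasts per stage for collection. The candidate set changes at most $\min\{m,K-1\}$ times, which proves (i).

A moving leader uses at most $N-1+\kappa$ broadcasts per sweep. The candidate sets are independent of the random order, because rewards from default pulls are discarded. Given these sets, the default changes after stage $\ell$ with probability
$$1-\frac{|\mathcal S_{\ell+1}|}{|\mathcal S_\ell|}\le\log\frac{|\mathcal S_\ell|}{|\mathcal S_{\ell+1}|}.$$
The sum over stages is at most $\log K$, which proves (ii). ∎

### C.3 PROOF OF THEOREM 2(i)

Let $h=\lceil2N^2/\eta\rceil$. Arm 2 has all local means $1/2$. The vector of local means of arm 1 is
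$$\tfrac12\mathbf 1+\sum_{\ell=1}^m\epsilon_\ell\sum_{u<v}z^\ell_{uv}(e_u-e_v),$$
where $e_u$ is a unit vector and the $z^\ell_{uv}$ are independent and uniform on $[h]$.

Fix $\ell$, a pair $u<v$, and all coefficients except $z^\ell_{uv}$. For $x,y\in[h]$, let $\nu_{x,y}$ be the instance in which $z^\ell_{uv}(e_u-e_v)$ is replaced by $xe_u-ye_v$. In this instance,
$$\mu_1-\mu_2=(x-y)\epsilon_\ell/N.$$
Let the hybrid $\nu'_{x,y}$ follow $\nu_{1,1}$ up to time $t_{\ell-1}$ and $\nu_{x,y}$ afterwards. By Lemma 5, it is within distance $2h\epsilon_\ell\sqrt{2t_{\ell-1}}\le3h\theta$ of $\nu_{x,y}$. Run all hybrids with the same seed and the same $\xi$.

Call $x$ *silent* if neither $u$ nor $v$ broadcasts during $I_\ell$ under $\nu'_{x,x}$. Suppose $x$ and $y$ are silent. Induction over the slots of $I_\ell$ shows that under $\nu'_{x,y}$:

- agent $u$ acts as under $\nu'_{x,x}$;
- agent $v$ acts as under $\nu'_{y,y}$;
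- every other agent acts as it does in both of those runs.

If there are three silent values $y<x<y'$, then $u$ makes the same pulls in $I_\ell$ under $\nu'_{x,y}$ and $\nu'_{x,y'}$. The best arm is 1 in $\nu_{x,y}$ and 2 in $\nu_{x,y'}$. So in one of the two hybrids, $u$ fails to give the corresponding best arm a majority of $I_\ell$. By Lemma 6 and a union bound over all pairs, three silent values exist with probability at most $h^2(4N+3h)\theta$.

Now average over $z^\ell_{uv}$ and return from the hybrids to the instances. The probability that both $u$ and $v$ are silent in $I_\ell$ is at most
$$2/h+h^2(4N+3h)\theta+3h\theta.$$
For small $\theta$, the sum over pairs $u<v$ is at most $\eta$. Thus each window has at least $N-1$ senders with probability at least $1-\eta$. Summing over windows bounds the average cost over instances, and hence $C(\mathcal A)$. ∎

### C.4 PROOF OF THEOREM 2(ii)

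We may assume $C(\mathcal A)\le2Nm$, since otherwise the claim holds. Put $B=\lceil16N/\eta\rceil$ and $p=1/(2Nm)$. Integers $w$ and $k$, both proportional to $m$, will be chosen in Step 3.

One reference arm has all local means $1/2$. There are $k$ further arms, with
$$\mu_{i,j}=\tfrac12-\epsilon_{Z_{i,j}},\qquad\epsilon_\infty=0.$$
The $Z_{i,j}$ are independent. Each takes every value in $[m]$ with probability $p$, and is $\infty$ otherwise. Call one of these arms *clean* if all its $Z_{i,j}$ are $\infty$. Each arm is clean with probability at least $1/2$.

Agent $j$ *passes level $\ell$ on arm $i$* in the slot where its number of pulls of $i$ first exceeds $t_\ell$. In Steps 1–3, $1\le\ell\le m-1$.

**Step 1: Clean arms are sampled on time.** Fix an instance, a clean arm $i$ and an agent $v$. Raise $\mu_{i,v}$ by $\epsilon_{\ell+1}$. Every other arm now has gap at least $\epsilon_{\ell+1}/N$. Since $|I_{\ell+1}|/2\ge t_\ell$, Lemma 6 shows that $v$ passes level $\ell$ on $i$ by time $t_{\ell+1}$, except with probability $4N\theta$.

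Among the rewards of the pair $(i,v)$, this event depends only on the first $\lfloor t_\ell\rfloor$. By Lemma 5, its failure probability in the original instance is at most $(4N+2)\theta$.

**Step 2: Few arms are sampled without fresh information.** Fix $u\ne v$, and let $\mathcal J=\{i:Z_{i,u}\in\{\ell,\infty\}\}$. Condition on $\mathcal J$ and on all $Z$-values except $Z_{i,u}$ for $i\in\mathcal J$. The bits $x_i=\mathbb I\{Z_{i,u}=\ell\}$, $i\in\mathcal J$, are independent, and each equals 1 with probability at least $p$.

Call $i\in\mathcal J$ *early* if both of the following hold:

- $v$ passes level $\ell$ on $i$ in some slot $t\le t_{\ell+1}$;
- no chain reaching $v$ by slot $t$ starts with a broadcast that $u$ makes in or after the slot where it passes level $\ell-1$ on $i$.

Let $F$ be the event that $v$ passes level $\ell$ on no arm with $x_i=1$. Such arms have gap at least $\epsilon_\ell/N$, so $\mathbb P(F^c)\le N\theta$ by (2). Let $H_\ell$ be the event that $I_\ell\cup I_{\ell+1}$ contains at most $B$ broadcasts. Let $E$ be the event that $F$ and $H_\ell$ hold and at least $(B+1)^Nw$ arms are early.

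Consider the hybrid in which the first $\lfloor t_{\ell-1}\rfloor$ rewards of each pair $(i,u)$, $i\in\mathcal J$, have mean $1/2$. By Lemma 5, it is within distance $2\theta\sqrt k$ of the instance. In the hybrid, $x_i$ has no effect until $u$ passes level $\ell-1$ on $i$. We bound the probability of $E$ in the hybrid, with the seed and $\xi$ fixed.

For $\mathbf q\in\{0,\dots,B\}^N$, consider the $\mathbf q$-censored run with $t_*=t_{\ell-1}$. Stop simulating $u$ after its $q_u$-th broadcast after $t_*$, or at time $t_*$ if $q_u=0$. This affects no other agent. Let $\mathcal J_{\mathbf q}$ be the set of arms of $\mathcal J$ on which $u$ has not passed level $\ell-1$ when it is stopped. If $u$ is never stopped, let $\mathcal J_{\mathbf q}$ be empty. Let $\mathcal Y_{\mathbf q}$ be the first $w$ arms of $\mathcal J_{\mathbf q}$ on which $v$ passes level $\ell$, if there are that many.

This simulation reads bits adaptively, and it determines $\mathcal Y_{\mathbf q}$ without reading any bit indexed by $\mathcal J_{\mathbf q}$. Therefore
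$$\mathbb P\big(\mathcal Y_{\mathbf q}\text{ exists and }x_i=0\text{ for all }i\in\mathcal Y_{\mathbf q}\big)\le e^{-pw}.\tag{5}$$

Suppose $E$ holds. For each early arm, apply Lemma 1 at the slot where $v$ passes level $\ell$ on it. By $H_\ell$, the resulting vectors lie in $\{0,\dots,B\}^N$. So some $w$ early arms share a vector $\mathbf q$.

By Lemma 1 and the definition of an early arm, these $w$ arms lie in $\mathcal J_{\mathbf q}$. The censored run also reproduces the pulls of $v$ through the last of their $w$ slots. Hence $\mathcal Y_{\mathbf q}$ exists, and $v$ passes level $\ell$ on all its arms in the uncensored run. By $F$, their bits are zero.

A union bound in (5) shows that $E$ has probability at most $(B+1)^Ne^{-pw}$ in the hybrid. Returning to the instances,
$$\mathbb P\big(H_\ell\text{ and at least }(B+1)^Nw\text{ arms are early}\big)\le(B+1)^Ne^{-pw}+(2\sqrt k+N)\theta.\tag{6}$$

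**Step 3: Follow one clean arm.** Choose $i$ uniformly from the $k$ arms, independently of everything else. Let $\mathbb P^*$ denote probability conditional on $i$ being clean. Under $\mathbb P^*$ the run is still drawn from a mixture of instances, so its expected cost is at most $C(\mathcal A)$.

For the analysis, let each agent create a level-$\ell'$ token when it passes level $\ell'$ on $i$, for every $\ell'\ge0$. Let broadcasts carry tokens as in Lemma 4. Call level $\ell$ *good* if every agent passes it and holds all level-$(\ell-1)$ tokens when it does so.

Level $\ell$ is good if every agent passes it by time $t_{\ell+1}$ and $i$ is early for no pair $u,v$. Conditioning on $i$ being clean at most doubles probabilities. So Step 1 and (6) give
$$\mathbb P^*(\ell\text{ is not good})\le\mathbb P^*(H_\ell^c)+\delta,$$
where
$$\delta=N(4N+2)\theta+2N^2\Big[(B+1)^N\Big(e^{-pw}+\frac wk\Big)+(2\sqrt k+N)\theta\Big].$$
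Choose $w/m$ large, then $k/m$ large, and then $\Lambda$ large, all in terms of $N$ and $\eta$ only. This gives $\delta\le\eta/4$ and $k+1\le\Lambda m\le K$.

By Markov's inequality, $\sum_\ell\mathbb P^*(H_\ell^c)\le4Nm/B\le\eta m/4$. The expected number of levels in $[m-1]$ that are not good is thus at most $\eta m/2$.

**Step 4: Count broadcasts.** Let $\sigma_\ell$ be the first slot in which some agent holds all level-$\ell$ tokens, or $\infty$ if there is none. A token always travels with its creator's lower-level tokens, so $\sigma_\ell$ is nondecreasing in $\ell$.

Suppose levels $\ell$ and $\ell+1$ are both good. The second condition makes $\sigma_\ell$ finite. By the first condition and Lemma 4, $[\sigma_{\ell-1},\sigma_\ell)$ contains at least $N-1+\kappa$ broadcasts.

These intervals are disjoint. The expected number of such $\ell\in[m-2]$ is at least $m-2-\eta m$, which proves (ii). ∎

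### C.5 PROOF OF THEOREM 2(iii)

Let $h=\lceil2N^2(2N)^N/\eta\rceil$, and take $\Lambda\ge h^N$. Index $h^{mN}\le K$ arms by arrays $i\in[h]^{m\times N}$. Draw an array $z$ uniformly, and put
$$\mu_{i,j}=\tfrac12-\sum_{\ell=1}^m\epsilon_\ell\,\mathbb I\{i_{\ell,j}\ne z_{\ell,j}\}.$$
The best arm is $z$.

Fix $\ell$, agents $u\ne v$, and all entries of $z$ except $x=z_{\ell,u}$. Say that $v$ *succeeds* if more than half of its pulls in $I_\ell$ have $i_{\ell,u}=x$. By Lemma 6, it fails with probability at most $4N\theta$.

Let $E$ be the event that all of the following hold:

- $v$ succeeds;
- $I_\ell$ contains fewer than $2N$ broadcasts;
- no chain starting at $u$ in $I_\ell$ reaches $v$ by the last slot of $I_\ell$.

Consider the hybrid that uses the value 1 in place of $x$ up to time $t_{\ell-1}$. By Lemma 5, it is within distance $2\theta$ of the instance. Fix the seed and $\xi$ in this hybrid.

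On $E$, Lemma 1 with $t_*=t_{\ell-1}$ shows that the pulls of $v$ in $I_\ell$ equal those of a $\mathbf q$-censored run with $\mathbf q\in\{0,\dots,2N-1\}^N$ and $q_u=0$. In such a run the pulls of $v$ do not depend on $x$. Each $\mathbf q$ therefore yields success for at most one value of $x$. Returning to the instances,
$$\mathbb P(E)\le(2N)^N/h+2\theta.$$

Take a union bound over $u\ne v$, with $\theta$ small. With probability at least $1-\eta$, the window contains either $2N$ broadcasts or a chain from every agent to every other. By Lemma 3, it contains at least $N-1+\gamma$ broadcasts in either case. Summing over windows proves (iii). ∎

### C.6 PROOFS OF THE COROLLARIES

*Corollary 1.* The upper bound is Theorem 1(i), and is trivial if $m=0$. For the lower bound, choose $\eta$ with $(1-\eta)(m+1)(N-1+\gamma)>M$. Apply Theorem 2(iii) with $m+1$ in place of $m$. If $K\ge\Lambda^{m+1}$ and $T$ is large, then $C(\mathcal A)\le M$ forces $R(\mathcal A)>T^{\rho_m}/(\Lambda(m+1))$. ∎

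*Corollary 2, lower bounds.* Fix $\eta$ and take $m=\lfloor(1-\eta)L\rfloor$. Then $2^m\le(\log T)^{1-\eta}\le\log_4T$ for large $T$. Since $\rho_{m-1}\ge\frac12+2^{-m-1}$,
$$T^{\rho_{m-1}}\ge\sqrt T\exp\big(\tfrac12(\log T)^\eta\big).$$
Because $\log K\le(\log T)^{o(1)}$, this eventually exceeds $\Lambda mA\sqrt{KT\log T/N}$. Apply the appropriate part of Theorem 2, and let $\eta\to0$.

*Corollary 2, upper bounds.* Run $m=\lceil\log_2\log_2T\rceil=L+O(1)$ stages with the sample sizes of Appendix C.2 and $a=\sqrt{T/K}/(Nm)$. Use the moving leader in the middle regime and the fixed leader otherwise. For large $T$, (4) bounds the contribution of these stages to the sum in (3) by $O(\sqrt{KT\log T/N})$. Also $n_m\ge a^2/2$.

Announce the candidate set to everyone. Continue with a fixed leader, doubling the sample size at each stage until it is at least $T/K$. This takes $O(\log(Nm))$ further stages, and hence $o(L)$ further broadcasts.

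The terms of these stages in (3) form a geometric series. Together with the final term, they sum to $O(\sqrt{KT\log T/N})$. The remaining terms are of lower order, and all implied constants are absolute. The cost bounds of Theorem 1 do not depend on the sample sizes, and they give the three limits. ∎
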